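# ON THE $l_2$ ERROR OF THE CAUCHY ALGORITHM FOR STRONGLY CONVEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strongly convex quadratic, each iteration of the Cauchy algorithm with exact line search contracts the Euclidean distance to the minimizer. We show that this property extends to strongly convex polynomials of degree four, with a rate that is optimal to first order for large condition numbers, and that it fails in degree six. For degree at most $d$ in $n$ variables, with $d\ge 8$ and $n\ge2$, the worst-case ratio between the distance at an iterate and the initial distance is $d^{\Theta(n)}$.

**Key words.** Cauchy method, exact line search, q-linear convergence, convex polynomials, lower bounds.

## 1. Introduction

Exact line search is usually analysed through objective values. For a smooth strongly convex function with condition number $\kappa$, each step of the Cauchy (or steepest descent) algorithm multiplies the optimality gap by at most $((\kappa-1)/(\kappa+1))^2$, and quadratics are the worst case, Ref. 5.

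Less is known about the Euclidean distance to the minimizer $x^*$. For quadratics it decreases, by a theorem of Hestenes and Stiefel on conjugate gradients, Ref. 9. Karas, da Mota and Ribeiro, Ref. 10, proved the q-linear estimate

$$\|x^{k+1}-x^*\|\le\sqrt{1-1/\kappa}\;\|x^k-x^*\|\qquad\text{for every }k. \tag{1}$$

Here and below $\|\cdot\|$ is the $l_2$ norm. Beyond quadratics, the closest result we know is due to de Klerk, Glineur and Taylor, Ref. 6, Theorem 5.1. It gives the factor $(\kappa-1)/(2\sqrt\kappa)$ for smooth strongly convex functions. This is better than (1) for $\kappa$ near 1, but it guarantees a decrease only when $\kappa<3+2\sqrt2$. Without strong convexity the iterates may even fail to converge, Ref. 2, 8.

How far from quadratics does (1) remain true? Polynomials are a natural class in which to ask this, since their exact line search is a univariate root-finding problem, solvable in closed form for quartics (see Ref. 12). Let $\mathcal P_{d,n}$ be the set of strongly convex polynomials on $\mathbb R^n$ of degree at most $d$, and define

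$$\Gamma(d,n)=\sup\left\{\frac{\|x^k-x^*\|}{\|x^0-x^*\|}\;:\;f\in\mathcal P_{d,n},\ x^0\ne x^*,\ k\ge0\right\}.$$

A strongly convex polynomial has even degree. We prove three facts.

* Estimate (1) holds in degree four, in every dimension and for every $\kappa$. Here $\kappa=L/\mu$, where $\mu$ is the global strong convexity constant and $L$ bounds the hessian on the ball of center $x^*$ and radius $\|x^0-x^*\|$. In particular $\Gamma(4,n)=1$.
* In degree six, already in the plane, one step can increase the distance by more than 49%. So four is the largest degree for which the distance always decreases.
* In degree eight, the distance can grow geometrically for $n-1$ consecutive steps. Moreover, there is an absolute constant $c_0>0$ such that

$$d^{\,c_0n}\le\Gamma(d,n)\le(2d)^{38n}\qquad\text{for all }d\ge8,\ n\ge2. \tag{2}$$

Section 2 gives the example of degree six and Section 3 treats quartics. The lower and upper bounds in (2) are proved in Sections 4 and 5. Section 6 discusses the sharpness of the quartic rate and a remaining question.

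## 2. The loss of monotonicity in degree six

For a strongly convex $f$, a point $y=x-\alpha\nabla f(x)$ with $\alpha>0$ is the result of the exact line search if and only if

$$\nabla f(y)^T(x-y)=0. \tag{3}$$

An example can therefore be checked by computing two gradients. Let $\phi$ be the polynomial with $\phi(0)=0$ and

$$\phi'(t)=3t^5+30t^4+110t^3+180t^2+137t .$$

Then $\phi''(t)=15(t+1)^2(t+3)^2+2$, and

$$\phi'(2)=2450,\qquad\phi'(-1)=-40,\qquad\phi'(-3)=-60,\qquad\phi'(-4)=-100 .$$

The function

$$f(x)=2\phi(3x_1+9x_2)+15\phi(49x_2-x_1)$$

belongs to $\mathcal P_{6,2}$ and has minimizer $0$. Take

$$x^0=\frac1{156}\begin{pmatrix}125\\-7\end{pmatrix}\qquad\text{and}\qquad x^1=\frac1{156}\begin{pmatrix}-187\\-7\end{pmatrix}.$$

The two arguments of $\phi$ are $(2,-3)$ at $x^0$ and $(-4,-1)$ at $x^1$. Hence $\nabla f(x^0)=(15600,\,0)^T$ and $\nabla f(x^1)=(0,\,-31200)^T$. By (3), the Cauchy step from $x^0$ leads to $x^1$, and

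$$\frac{\|x^1\|}{\|x^0\|}=\sqrt{\frac{35018}{15674}}>1.49 .$$

## 3. The q-linear convergence for quartics

We first fix the notation.

**Algorithm 3.1.** Cauchy

Data: $f\in\mathcal P_{d,n}$, $x^0\in\mathbb R^n$.
FOR $k=0,1,\dots$, as long as $\nabla f(x^k)\neq0$
  $\alpha_k=\arg\min_{\alpha\ge0}f(x^k-\alpha\nabla f(x^k))$
  $x^{k+1}=x^k-\alpha_k\nabla f(x^k)$
END.

In all proofs we translate so that $x^*=0$ and $f(0)=0$. A step $y=x-\alpha\nabla f(x)$ then satisfies

$$\|x\|^2-\|y\|^2=\alpha\,\nabla f(x)^T(x+y). \tag{4}$$

The next lemma links the right-hand side of (4) to the line search condition (3). We use the following result of Ahmadi and Parrilo, Ref. 1, Theorem 5.1: *if $h(u,v)$ is a convex polynomial of degree at most four in two variables, then*

$$H_h=h_{uu}\,a^2+2h_{uv}\,ab+h_{vv}\,b^2$$

*is a sum of squares of polynomials in $u,v,a,b$.*

**Lemma 3.1.** Let $f$ be a convex polynomial on $\mathbb R^n$ of degree at most four, with $\nabla f(0)=0$. Then, for all $x,y\in\mathbb R^n$,

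$$\nabla f(x)^T(x+y)+2\,\nabla f(y)^T(y-x)\ge0. \tag{5}$$

**Proof.** The polynomial $h(u,v)=f(ux+vy)-f(0)$ is convex and has no constant or linear terms. The left-hand side of (5) is

$$\Lambda(h)=h_u(1,0)+h_v(1,0)+2h_v(0,1)-2h_u(0,1).$$

Define a linear functional $E$ by the following table, in which each entry is the value of $E$ on the product of its row and column labels.

| | $1$ | $u$ | $v$ | $u^2$ | $uv$ | $v^2$ |
|---|---|---|---|---|---|---|
| $a^2$ | 6 | 3 | 3 | 2 | 1 | 3 |
| $ab$ | −3 | 0 | −3 | 0 | −1 | −2 |
| $b^2$ | 12 | 0 | 6 | 1 | 0 | 4 |

On the monomials

$$u^2,\ uv,\ v^2,\quad u^3,\ u^2v,\ uv^2,\ v^3,\quad u^4,\ u^3v,\ u^2v^2,\ uv^3,\ v^4,$$

the linear maps $h\mapsto\Lambda(h)$ and $h\mapsto E(H_h)/6$ both take the values

$$2,\ -1,\ 4,\quad 3,\ 1,\ -2,\ 6,\quad 4,\ 1,\ 0,\ -2,\ 8 .$$

Hence $6\Lambda(h)=E(H_h)$.

Now write $H_h$ as a sum of squares. It is homogeneous of degree two in $(a,b)$ and has degree at most two in $(u,v)$. Terms of extreme degree cannot cancel in a sum of squares, so each squared polynomial has the form

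$$\ell=(c_1+c_2u+c_3v)\,a+(c_4+c_5u+c_6v)\,b .$$

Expanding and using the table, we find

$$\begin{aligned}E(\ell^2)={}&(c_3-c_5)^2+\tfrac34(c_1+c_3-4c_4-2c_6)^2\\&+\tfrac12(3c_1+2c_2+c_3-c_6)^2+\tfrac34(c_1+c_3)^2+\tfrac12c_6^2 .\end{aligned}$$

Therefore $E(H_h)\ge0$, which gives (5). □

**Theorem 3.1.** Let $f$ be a polynomial of degree at most four with $\nabla^2f\succeq\mu I$ on $\mathbb R^n$, where $\mu>0$. Suppose that $\nabla^2f\preceq LI$ on $B=\{x:\|x-x^*\|\le\|x^0-x^*\|\}$, and set $\kappa=L/\mu$. Then every iteration of Algorithm 3.1 satisfies

$$\|x^{k+1}-x^*\|\le\gamma\,\|x^k-x^*\|,\qquad\text{where}\quad\gamma=\min\Big\{\kappa-1,\ \frac{\kappa}{\kappa+1}\Big\}\le\sqrt{1-\frac1\kappa}.$$

**Proof.** Write $x=x^k$, $y=x^{k+1}$, $g=\nabla f(x)$ and $\alpha=\alpha_k$. Applying Lemma 3.1 to $f-\frac\mu2\|\cdot\|^2$ and using (3), we obtain

$$g^T(x+y)\ge\mu\left(\|x\|^2-x^Ty+2\|y\|^2\right)\ge\mu\|y\|\left(\|x\|+\|y\|\right).$$

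The second inequality follows from $x^Ty\le\|x\|\|y\|$ and $(\|x\|-\|y\|)^2\ge0$. Substituting in (4) and dividing by $\|x\|+\|y\|$ gives

$$(1+\alpha\mu)\|y\|\le\|x\|. \tag{6}$$

In particular, all the iterates lie in $B$.

Let $A$ be the average of $\nabla^2f$ on the segment $[y,x]$. By (3),

$$\|g\|^2=g^T(g-\nabla f(y))=\alpha\,g^TAg,$$

so $1/L\le\alpha\le1/\mu$. Thus (6) yields $\|y\|\le\frac{\kappa}{\kappa+1}\|x\|$.

Next, $y=(I-\alpha A')x$, where $A'$ is the average of $\nabla^2f$ on $[0,x]$. The eigenvalues of $\alpha A'$ lie in $[1/\kappa,\kappa]$, so $\|y\|\le(\kappa-1)\|x\|$.

Finally, $(\kappa-1)^2\le1-1/\kappa$ when $\kappa^2\le\kappa+1$, and $\kappa^2/(\kappa+1)^2\le1-1/\kappa$ when $\kappa^2\ge\kappa+1$. □

Geometrically, (4) says that the error decreases when the step is shorter than twice the step to the point of the search line nearest to $x^*$. On a strongly convex quartic the exact line search always respects this limit, however eccentric the level sets are.

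## 4. The exponential growth from degree eight on

The example of Section 2 concerns a single step. To make the error grow repeatedly, we choose the iterates first and then build a polynomial with the required gradients. Describing a run by inner products of gradients and iterates is an idea from performance estimation, Ref. 7. The polynomial will be a chain of terms in consecutive coordinates, as in the classical lower bounds of Ref. 11.

Let $e_0,e_1,e_2$ be the canonical basis of $\mathbb R^3$, with coordinates $w_0,w_1,w_2$. Given a polynomial $\Phi$ on $\mathbb R^3$ and $r>0$, define

$$p_j=\sum_i r^i\,\frac{\partial\Phi}{\partial w_{i+j}}(e_i), \tag{7}$$

where the sum runs over those $i$ for which both $i$ and $i+j$ belong to $\{0,1,2\}$. Thus $p_j=0$ for $|j|>2$.

**Lemma 4.1.** Let $\Phi$ have degree at most $d$, with $\nabla\Phi(0)=0$, and let $\Phi-\frac\varepsilon2w_0^2$ be convex for some $\varepsilon>0$. Suppose that

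$$(p_{-2},p_{-1},p_0,p_1,p_2)=p\,(0,\,1,\,1,\,-\theta^4,\,-\theta^4) \tag{8}$$

with $p,\theta>0$. Then, for every $n\ge2$, there are $f\in\mathcal P_{d,n}$ with minimizer $0$ and a point $x^0\ne0$ such that Algorithm 3.1 gives

$$\|x^k\|=\theta^k\|x^0\|,\qquad k=0,\dots,n-1 .$$

**Proof.** Take pairwise orthogonal vectors $u^0,\dots,u^n\in\mathbb R^{n+1}$ with $\|u^k\|=\theta^k$, and set

$$x^k=u^k+u^{k+1},\qquad k=0,\dots,n-1 .$$

These vectors are linearly independent, and we identify their span isometrically with $\mathbb R^n$. Clearly $\|x^k\|=\theta^k\|x^0\|$. For $k\le n-2$ we have $x^k-x^{k+1}=u^k-u^{k+2}$. Its inner product with $x^m$ is $\theta^{2k}$ if $m\in\{k-1,k\}$, is $-\theta^{2k+4}$ if $m\in\{k+1,k+2\}$, and is zero otherwise. By (8),

$$(x^k-x^{k+1})^Tx^m=\theta^{2k}\,p_{m-k}/p. \tag{9}$$

Write $x=\sum_{m=0}^{n-1}z_mx^m$, put $z_m=0$ for all other indices, and define

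$$f(x)=\sum_{l=-2}^{n-1}r^{-l}\,\Phi(z_l,z_{l+1},z_{l+2}).$$

Then $\nabla f(0)=0$. Also $f\in\mathcal P_{d,n}$, because $f-\frac\varepsilon2\sum_{l=0}^{n-1}r^{-l}z_l^2$ is convex.

At $x=x^k$, the term with $l=k-i$ has argument $e_i$ for $i=0,1,2$. All other terms have argument $0$ and contribute nothing to the gradient. Differentiating with respect to $z_m$, we get

$$\nabla f(x^k)^Tx^m=r^{-k}p_{m-k},\qquad 0\le k,m\le n-1. \tag{10}$$

Let $k\le n-2$. Since the $x^m$ form a basis, (9) and (10) show that $x^k-x^{k+1}$ is a positive multiple of $\nabla f(x^k)$. Furthermore,

$$\nabla f(x^{k+1})^T(x^k-x^{k+1})=r^{-k-1}(p_{-1}-p_0)=0 .$$

By (3), $x^{k+1}$ is the Cauchy iterate that follows $x^k$. □

We now reduce (8) to the choice of two polynomials in one variable.

**Lemma 4.2.** Let $\varphi,\psi$ be convex univariate polynomials of degree at most $d$, and let $r,s,t,R,\sigma,b$ be positive numbers such that

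$$\varphi'(0)=\psi'(0)=0,\quad\varphi'(-1)=-1,\quad\psi'(1)=1,\quad\varphi'(s)\ge R\ge s,\quad\psi'(t)\ge\sigma\ge t .$$

Set

$$c=\frac s\sigma,\qquad a=\frac{r+(b-c)t}{R},$$

$$\varepsilon=b\big(r\sigma(1-t)-1\big)-(1+a)(Rs+r+rs)-c(1+r^2\sigma t).$$

If $a\ge0$, $\varepsilon>0$ and $R>ct$, then some $\Phi$ satisfies the hypotheses of Lemma 4.1 with

$$\theta^4=\frac{R-ct}{r^2+br\sigma-(1+a)rs}. \tag{11}$$

**Proof.** Replacing $\varphi$ and $\psi$ by convex combinations with $\tau\mapsto\tau^2/2$, we may assume that $\varphi'(s)=R$ and $\psi'(t)=\sigma$. The other conditions are preserved. Let $\Phi$ be the sum of the five functions below, with the indicated weights. For a function $\chi(v^Tw)$, formula (7) reads $p_j=\sum_ir^i\chi'(v_i)v_{i+j}$. This gives the remaining columns, before multiplication by the weights.

| weight | function | $p_{-2}$ | $p_{-1}$ | $p_0$ | $p_1$ | $p_2$ |
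|---|---|---|---|---|---|---|
| $1$ | $\varphi(sw_0-w_1-w_2)$ | $-r^2s$ | $r^2-rs$ | $Rs+r+r^2$ | $r-R$ | $-R$ |
| $a$ | $\varphi(sw_0-w_1)$ | $0$ | $-rs$ | $Rs+r$ | $-R$ | $0$ |
| $b$ | $\psi(w_0+tw_1)$ | $0$ | $r\sigma$ | $1+r\sigma t$ | $t$ | $0$ |
| $c$ | $\psi(w_0+tw_2)$ | $r^2\sigma$ | $0$ | $1+r^2\sigma t$ | $0$ | $t$ |
| $\varepsilon$ | $w_0^2/2$ | $0$ | $0$ | $1$ | $0$ | $0$ |

The five functions are convex with zero gradient at the origin, and the weights are nonnegative. In the weighted sum, the choice of $c$ gives $p_{-2}=0$, that of $a$ gives $p_1=p_2=-(R-ct)$, and that of $\varepsilon$ gives $p_0=p_{-1}$. Since $p_0>0$ and $p_{-1}$ is the denominator in (11), relation (8) holds. □

**Theorem 4.1.** For every $n\ge2$ there are $f\in\mathcal P_{8,n}$ and $x^0\ne x^*$ such that

$$\|x^{k+1}-x^*\|=\theta\,\|x^k-x^*\|,\qquad k=0,\dots,n-2,$$

where $\theta>1.016$ does not depend on $n$. For every even $d$ larger than an absolute constant, the same holds in $\mathcal P_{d,n}$ with $\theta\ge d^{1/5}$. Consequently, the lower bound in (2) is valid.

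**Proof.** For degree eight, let

$$q_1(u)=21u^3+3u^2-12u-1\qquad\text{and}\qquad q_2(u)=10u^3+6u^2-3u-1 .$$

Direct integration gives

$$\int_{-1}^1q_1^2=22,\qquad\int_1^2q_1^2=\frac{12373}2,\qquad\int_{-1}^1q_2^2=\frac{664}{35},\qquad\int_{4/5}^1q_2^2>15.3 .$$

Define convex polynomials of degree eight by

$$\varphi'(\tau)=\frac1{22}\int_1^{1+2\tau}q_1^2\qquad\text{and}\qquad\psi'(\tau)=\frac{35}{664}\int_{1-2\tau}^1q_2^2 .$$

Then $\varphi'(-1)=-1$, $\varphi'(1/2)>280$, $\psi'(1)=1$ and $\psi'(1/10)>4/5$. In Lemma 4.2 take

$$r=5,\quad s=\tfrac12,\quad t=\tfrac1{10},\quad R=280,\quad\sigma=\tfrac45,\quad b=60 .$$

We obtain

$$c=\frac58,\qquad a=\frac5{128},\qquad\varepsilon=\frac{221}{256},\qquad\theta^4=\frac{71664}{67175}>1.016^4 ,$$

and Lemma 4.1 proves the first statement.

For large even $d$, take $\varphi'(\tau)=(1+\tau)^{d-1}-1$, $\psi'(\tau)=1-(1-\tau)^{d-1}$ and

$$r=\frac d{4\ln d},\quad s=t=\frac1r,\quad R=r^3,\quad\sigma=\frac12,\quad b=4r .$$

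As $d\to\infty$ we have $\varphi'(s)=d^{4+o(1)}$ and $\psi'(t)\to1$. Moreover $c=2/r$, $a\sim r^{-2}$ and $\varepsilon\sim r^2$. So Lemma 4.2 applies for all large even $d$, and it gives $\theta^4\sim r/3$, which eventually exceeds $d^{4/5}$.

In both cases $\Gamma(d,n)\ge\theta^{n-1}\ge\theta^{n/2}$. Since $\Gamma(d,n)$ is nondecreasing in $d$, the second construction gives the lower bound in (2) for all large $d$. The first covers the finitely many remaining values of $d\ge8$. □

## 5. The upper bound on the growth

We now show that the exponent in Theorem 4.1 has the right order. Throughout this section $d\ge2$ and $\omega=4d^2\ge16$. We use Markov's inequality, Ref. 3: on an interval of length at least one, a polynomial $q$ of degree at most $d$ satisfies $\max|q'|\le2d^2\max|q|$.

**Lemma 5.1.** Let $h\in\mathcal P_{d,1}$ with $h(0)=h'(0)=0$. Then, for $t>0$ and $\lambda\ge1$,

$$t\,h'(t)\le\omega\,h(t),\qquad h(\lambda t)\le\lambda^\omega h(t),\qquad h(-t/\omega)\le h(t).$$

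**Proof.** For the first and third inequalities we may rescale so that $t=1$. On $[0,1]$ we have $0\le h'\le h'(1)$, so Markov's inequality gives $h'(\tau)\ge h'(1)\big(1-2d^2(1-\tau)\big)$. Integrating over $[1-1/(2d^2),1]$ yields $h(1)\ge h'(1)/\omega$.

The second inequality follows by integrating $h'(\tau)/h(\tau)\le\omega/\tau$ over $[t,\lambda t]$.

For the third, the maximum of $|h|$ on $[-1/\omega,1]$ is $m=\max\{h(-1/\omega),h(1)\}>0$. Markov's inequality and $h(0)=0$ give $h(-1/\omega)\le2d^2m/\omega=m/2$. Hence $m=h(1)$. □

**Lemma 5.2.** Let $f\in\mathcal P_{d,n}$ with $x^*=0$ and $f(0)=0$. Given $x\ne0$, let $g=\nabla f(x)$, let $y$ be the Cauchy iterate that follows $x$, and put $\delta=g^Tx/(\|g\|\|x\|)\in(0,1]$. Then:

(i) $|g^Tz|\le\omega\,(f(z)/f(x))^{1/\omega}\,g^Tx$ whenever $f(z)\le f(x)$;

(ii) $\|y\|^2\le(1+\omega^2\delta^2)\|x\|^2$;

(iii) if $\|y\|>\|x\|$, then $f(y)\le e^{-2/\omega}f(x)$.

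**Proof.** For (i), assume $z\ne0$ and set $\lambda=(f(x)/f(z))^{1/\omega}$. Lemma 5.1, applied to $t\mapsto f(tz)$, gives $f(\pm\lambda z/\omega)\le f(\lambda z)\le f(x)$. By convexity $g^T(\pm\lambda z/\omega-x)\le0$, which is (i).

By (3), Lemma 5.1 also applies to $t\mapsto f(y+t(x-y))-f(y)$. Since $f(x)\le g^Tx$, it gives

$$g^T(x-y)\le\omega\big(f(x)-f(y)\big)\le\omega\,g^Tx. \tag{12}$$

The vector $x-y$ is a positive multiple of $g$. Hence $\|x-y\|\le\omega\delta\|x\|$ and $\|y\|^2\le\|x\|^2+\|x-y\|^2$, which proves (ii).

If $\|y\|>\|x\|$, then (4) shows that $g^T(x-y)>2g^Tx\ge2f(x)$. From (12) we get $f(y)\le(1-2/\omega)f(x)$, and (iii) follows. □

**Theorem 5.1.** For all $d\ge2$ and $n\ge1$ we have $\Gamma(d,n)\le(2d)^{38n}$.

**Proof.** Consider iterates $x^0,\dots,x^K$ and let $m_k=\max_{j\le k}\|x^j\|$. Let $k_1<\dots<k_N$ be the indices $k<K$ with $m_{k+1}>m_k$. If there are none, then $m_K=m_0$ and we are done. Otherwise

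$$\frac{m_K}{m_0}=\prod_{i=1}^N\frac{m_{k_i+1}}{m_{k_i}}. \tag{13}$$

Put $y^i=x^{k_i}$ and define the $N\times N$ matrix

$$M_{ij}=\frac{\nabla f(y^i)^Ty^j}{\|\nabla f(y^i)\|\,\|y^j\|},\qquad\delta_i=M_{ii}>0 .$$

It has rank at most $n$, and $|M_{ij}|\le1$. By Lemma 5.2(ii),

$$\|y^i\|\le m_{k_i}<m_{k_i+1}\le\sqrt{1+\omega^2\delta_i^2}\;\|y^i\|\le2\omega\|y^i\|. \tag{14}$$

In particular $\|y^i\|\le m_{k_j}\le2\omega\|y^j\|$ for $i<j$. Let $\beta=e^{-1/\omega^2}$. Each step $k_i$ increases the norm, and $f$ decreases at all steps. So parts (i) and (iii) of Lemma 5.2 give

$$|M_{ij}|\le\omega\,\beta^{2(j-i)}\frac{\|y^i\|}{\|y^j\|}\le2\omega^2\beta^{2(j-i)}\qquad\text{for }i<j. \tag{15}$$

The matrix with entries $\beta^{i-j}M_{ij}$ is similar to $M$, and these entries are at most $2\omega^2\beta^{|i-j|}$ in absolute value. As $1-\beta\ge1/(2\omega^2)$, its absolute row sums are at most $8\omega^4\le\omega^5$. This bounds the moduli of the eigenvalues of $M$, of which at most $n$ are nonzero. Taking the trace,

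$$\sum_i\delta_i\le n\,\omega^5 .$$

Call $i$ *small* if $\delta_i\le\omega^{-7}$, and *large* otherwise. By (14), the small indices contribute to (13) a factor of at most

$$\exp\Big(\tfrac12\,\omega^{-5}\sum_i\delta_i\Big)\le e^{n/2}.$$

Let $T=\omega^{17}$. We claim that there are no large indices $i_0,\dots,i_n$ with $\|y^{i_{l+1}}\|>T\|y^{i_l}\|$ for all $l<n$. Suppose there are. Since $T>2\omega$, they satisfy $i_0<\dots<i_n$. The first inequality in (15) then gives $|M_{i_li_j}|\le\omega^{-16(j-l)}$ for $l<j$. Consider the matrix of order $n+1$ with entries $\omega^{8(j-l)}M_{i_li_j}$. Its off-diagonal entries are at most $\omega^{-8|j-l|}$ in absolute value, so in each row their absolute values sum to at most $2/(\omega^8-1)<\omega^{-7}$. Its diagonal entries exceed $\omega^{-7}$. It is thus strictly diagonally dominant, and hence nonsingular. But it is similar to a submatrix of $M$, which has rank at most $n$. This proves the claim.

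Choosing intervals greedily from the smallest value upwards, we conclude that the numbers $\|y^i\|$ with $i$ large are covered by at most $n$ intervals of the form $[\rho,T\rho]$. By (14), the pairwise disjoint intervals $(m_{k_i},m_{k_i+1}]$ with $i$ large lie in the union of the corresponding intervals $[\rho,2\omega T\rho]$. Comparing lengths on a logarithmic scale, we see that the large indices contribute at most $(2\omega T)^n$ to (13). Therefore

$$\frac{\|x^K\|}{\|x^0\|}\le\big(2\sqrt e\,\omega^{18}\big)^n\le\omega^{19n}=(2d)^{38n}.\qquad\square$$

## 6. Discussion

Ref. 10 ends by asking for the best factor in (1). For large $\kappa$ and $n\ge2$, Theorem 3.1 determines it to first order, for quartics as well as for quadratics. Indeed, take $f(x)=\frac12(x_1^2+\kappa x_2^2)$ and $x^0=(1,\,\kappa^{-3/4})^T$. Then

$$\alpha_0=\frac{1+\kappa^{1/2}}{1+\kappa^{3/2}}\le\kappa^{-1}+\kappa^{-3/2},$$

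and the first coordinate of $x^1$ is $1-\alpha_0\ge0$. Hence

$$\frac{\|x^1\|}{\|x^0\|}\ge\frac{1-\alpha_0}{\sqrt{1+\kappa^{-3/2}}}\ge1-\frac1\kappa-\frac3{2\kappa^{3/2}} .$$

Since $\kappa/(\kappa+1)\le1-\kappa^{-1}+\kappa^{-2}$, the best factor is $1-1/\kappa+O(\kappa^{-3/2})$ in both classes.

Two features of our examples cannot be avoided. First, they are not symmetric about the minimizer. If $f$ is even, convexity gives $\nabla f(x)^T(x+y)\ge f(x)-f(-y)=f(x)-f(y)$, so by (4) the error decreases in any degree. Evenness was used in this way for the gradient flow by Bruck, Ref. 4. Second, a large growth requires a large condition number, because $f(x^k)\le f(x^0)$ implies $\|x^k-x^*\|\le\sqrt\kappa\,\|x^0-x^*\|$. The examples concern an initial phase of the run, after which the iterates do converge to $x^*$.

We have not determined the size of $\Gamma(6,n)$. For $n\ge2$, Section 2 and Theorem 5.1 show that it exceeds $1.49$ and is at most exponential in $n$. Whether it is bounded independently of the dimension remains open.
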